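# Existence of Query Probabilities for MKNF Hybrid Knowledge Bases with Function Symbols and One Unsafe Rule Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

## Abstract

Alberti et al. gave MKNF Hybrid Knowledge Bases with function symbols an iterated fixpoint semantics, intended as the basis of a distribution semantics. They assume DL-safety and MKNF-coherence. We show that, under standard names, either assumption ensures that every query has a probability in the completed measure. Without them, whether every query has a probability is independent of ZFC: it is equivalent to the Lebesgue measurability of all $\mathbf\Sigma^1_2$ sets. This holds even if the ontology consists of two fixed $\mathcal{EL}_\bot$ axioms, only one rule is unsafe, and every world has a well-founded model. One such knowledge base has a query whose probability is 0 in one model of ZFC, is 1 in a second, and does not exist in a third. Over the Herbrand universe, no unsafe rule is needed. These results follow from exact characterizations of expressive power: coherent knowledge bases, those with total well-founded models, and those with well-founded models define the $\Game\Sigma^0_2$, the $\Delta^1_2$ and the $\Pi^1_2$ sets of worlds, respectively.

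## 1 Introduction

Hybrid Knowledge Bases (HKBs) [17] join a Description Logic (DL) ontology and a logic program within the logic of Minimal Knowledge with Negation as Failure (MKNF). Function symbols let them describe unbounded objects, such as the history of a virus, and probabilistic facts let them describe uncertainty. When both are present there are uncountably many possible worlds. Before computing the probability of a query, one must then show that it exists.

For logic programs, this question has been answered positively for increasingly large classes, from definite programs [20] to normal ones [19]. With the same goal in view, Alberti et al. [1] defined an iterated fixpoint semantics for HKBs with function symbols. They later showed that every query has a probability for a large class of probabilistic HKBs [2].

The development in [1] rests on two assumptions, and there are reasons to drop each. *DL-safety* was introduced to obtain decidability, which function symbols destroy anyway. It also excludes natural rules, including the first rule of the running example of [1]. *MKNF-coherence* excludes HKBs that do have a well-founded model [11], and for finite ground HKBs that model can be computed without it [18].

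In this paper, we determine what happens when these assumptions are dropped. The *event* of a query is the set of worlds in which it is true.

| Assumption on every world | Events | Does every query have a probability? |
|---|---|---|
| DL-safe, under standard names | contained in $\Pi^1_1$ | yes |
| coherent | exactly $\Game\Sigma^0_2$ | yes |
| has a total well-founded model | exactly $\Delta^1_2$ | independent of ZFC |
| has a well-founded model | exactly $\Pi^1_2$ | independent of ZFC |

Probabilities refer to the completed product measure, and independence statements assume that ZFC is consistent. The first row is the bound known for logic programs [22] and is included for comparison. The other rows are our contribution. Their lower bounds use one constant, one unary function symbol, at most the axioms $C\equiv\exists R.B$ and $D\sqsubseteq\bot$, and one unsafe rule. That rule is unnecessary over the Herbrand universe. In the last two rows it can also be traded for a functional role with transitive closure. Finally, we prove a dichotomy for all ontologies without equality.

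The cause is that MKNF fixes its universe, so entailment is not compact. This is well known for logics with standard names [10], and related effects of closed predicates in DLs are studied in [13]. We show that one concept definition supplies the rules with an $\omega$-rule, and we determine the power of that rule under well-founded negation. The closest precedent for the level reached is Schlipf's analysis of circumscription [21]. Mio [15] used Martin's axiom in the semantics of a probabilistic fixpoint logic, but there the axiom was later eliminated [6]. Here some assumption beyond ZFC is necessary.

Section 2 gives the background. Section 3 describes the models and the iterated fixpoint of HKBs that need not be DL-safe. Section 4 determines their expressive power, Section 5 proves the results on probabilities, and Section 6 concludes.

## 2 Background

In this section, we recall HKBs, the distribution semantics, and the set-theoretic results that we use.

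### 2.1 MKNF-based Hybrid Knowledge Bases

An HKB $\mathcal K=\langle\mathcal O,\mathcal P\rangle$ consists of an ontology $\mathcal O$, which translates into a function-free first order sentence $\pi(\mathcal O)$, and a finite set $\mathcal P$ of rules
$$h\leftarrow A^+,\ \mathit{not}\,A^- ,$$
where $h$ is an atom and $A^+,A^-$ are finite sets of atoms. Rules may contain function symbols, and we assume that the Herbrand universe $H$ is infinite. A *DL-atom* is an atom whose predicate occurs in $\mathcal O$. A rule is *DL-safe* if each of its variables occurs in a non-DL-atom of $A^+$, and *unsafe* otherwise.

The universe $\Delta$ is left unspecified in [1]. We consider both natural choices.

* Under *standard names* [17], $\Delta$ is the set of ground terms over the signature extended with countably many new constants, called *parameters*.
* Over the *Herbrand universe*, $\Delta=H$.

Our results hold for both unless we say otherwise. Let $\mathrm{At}$ be the set of ground atoms over $\Delta$. An *interpretation* is a subset of $\mathrm{At}$, and quantifiers and rule variables range over $\Delta$. Equality is available only if $\mathcal O$ uses it, and is then interpreted as a congruence.

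An *interpretation pair* $(M,N)$ consists of sets of interpretations with $\emptyset\ne N\subseteq M$. For a first order sentence $\psi$, the formula $\mathbf K\psi$ is true if $\psi$ holds throughout $M$, false if $\psi$ fails somewhere in $N$, and undefined otherwise. The value of $\mathbf{not}\,\psi$ is obtained by exchanging true and false. A ground instance of a rule is read with $\mathbf K$ in front of $h$ and of each atom of $A^+$. It holds if the value of its head is at least the minimum value in its body, where false $<$ undefined $<$ true. The HKB holds if $\mathbf K\pi(\mathcal O)$ is true and all instances hold.

Following [9], $(M,N)$ is a *three-valued MKNF model* if:

* $\mathcal K$ holds in $(M,N)$;
* for every other interpretation pair $(M',N')$ with $M\subseteq M'$, $N\subseteq N'$, and $M'=N'$ if $M=N$, the HKB does not hold when $\mathbf K$ is evaluated in $(M',N')$ and $\mathbf{not}$ in $(M,N)$.

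A model $(M,N)$ is the *well-founded model* if $M_1\subseteq M$ and $N\subseteq N_1$ for every model $(M_1,N_1)$. It is *total* if $M=N$.

### 2.2 Distribution semantics

A *probabilistic HKB* (PHKB) adds finitely many probabilistic facts $p::f$, where $p\in(0,1)$ is real and $f$ is an atom. We assume that at least one of them is not ground. Each ground instance of $f$ over $H$ is selected independently with probability $p$. A recursive enumeration of these instances identifies a selection, or *world*, with a point $w\in2^\omega$. We write $\mu$ for the completed product measure, and $\mathcal K_w$ for the HKB extended with the selected facts.

The *event* of a ground atom $q$ is
$$[\![q]\!]=\{w: \mathbf Kq\text{ is true in every three-valued MKNF model of }\mathcal K_w\}.$$
If $\mathcal K_w$ has a well-founded model, the condition says that $q$ is true in that model. The query $q$ *has a probability* if $[\![q]\!]$ is $\mu$-measurable.

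### 2.3 Definable sets of worlds

The classes $\Sigma^1_1,\Pi^1_1,\Sigma^1_2,\Pi^1_2,\Delta^1_2$ are lightface. Their boldface versions allow a real parameter, and *analytic* means $\mathbf\Sigma^1_1$. We write $\sigma n$ for the finite sequence $\sigma$ extended by $n$, and $\varepsilon$ for the empty sequence. Lebesgue measure on $2^\omega$ is the fair coin measure. We use the following classical results.

* **(F1)** $\Sigma^1_1$ and $\Pi^1_1$ are closed under $\wedge$, $\vee$ and number quantifiers. Every $\Pi^1_1$ condition on $z\in 2^\omega$ says that a tree $U(z)=\{\sigma\in\omega^{<\omega}:(z{\upharpoonright}|\sigma|,\sigma)\in U\}$ is well-founded, for some recursive $U$. Analytic sets are universally measurable [8, 16].
* **(F2)** (Kondô–Addison [16]) For each $\Pi^1_1$ formula $\varphi(w,y)$ there is a $\Pi^1_1$ formula $\varphi^*(w,y)$ such that, provably in ZFC, $\varphi^*$ implies $\varphi$, and $\exists y\,\varphi(w,y)$ implies $\exists!y\,\varphi^*(w,y)$.
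* **(F3)** For countable $\xi$, the well-founded trees of rank at most $\xi$ form a Borel set. If $U'$ is well-founded, then $U$ is well-founded with rank at most that of $U'$ iff some map $U\to U'$ preserves strict extension [8].
* **(F4)** The set $2^\omega\cap L$ of constructible sequences is $\Sigma^1_2$. If $V=L$, some $\Delta^1_2$ subset of $2^\omega$ is not Lebesgue measurable [7].
* **(F5)** Martin's axiom with $\neg\mathrm{CH}$ is consistent relative to ZFC, and implies that all $\mathbf\Sigma^1_2$ sets are Lebesgue measurable [7, 14].
* **(F6)** After adding a Cohen real, the sequences of the ground model form a null set. After adding a random real, they have outer measure 1 [3].

Let $\mathrm{Bad}$ be a recursive set of pairs of finite sequences. Given $w$, players I and II alternately choose natural numbers, and a position $\sigma$ is *bad* if $(w{\upharpoonright}|\sigma|,\sigma)\in \mathrm{Bad}$ and *good* otherwise. Player I wins if the play has finitely many bad positions. Every $\Sigma^0_2$ winning condition has this form. The class $\Game\Sigma^0_2$ consists of the sets $\{w:\text{I has a winning strategy}\}$. It contains both $\Sigma^1_1$ and $\Pi^1_1$ [16].

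## 3 HKBs with function symbols and unsafe rules

In this section, we characterize the models of an arbitrary HKB (Section 3.1), adapt the iterated fixpoint to it (Section 3.2), and derive the $\omega$-rule (Section 3.3). Everything applies equally to the HKBs $\mathcal K_w$.

### 3.1 Models

For $S\subseteq\mathrm{At}$, let
$$\mathrm{Mod}(S)=\{I\supseteq S: I\models\pi(\mathcal O)\},\qquad \mathrm{Cn}(S)=\bigcap\mathrm{Mod}(S),$$
where the empty intersection is $\mathrm{At}$. We call $S$ *consistent* if $\mathrm{Mod}(S)\ne\emptyset$, and *closed* if $\mathrm{Cn}(S)=S$.

**Definition 1.** A ground instance $h\leftarrow A^+,\mathit{not}\,A^-$ is *enabled by* $S$ if $A^-\cap S=\emptyset$. A set $X$ *respects* it if $A^+\subseteq X$ implies $h\in X$. Let $\Gamma(S)$ be the least closed set that respects all instances enabled by $S$. A *stable partition* is a pair $(P,Q)$ such that $P\subseteq Q$, $Q$ is consistent, $P=\Gamma(Q)$ and $Q=\Gamma(P)$.

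The operator $\Gamma$ is antimonotonic. The next result extends the characterization of Liu and You [11] to infinite groundings.

**Proposition 2.** *The three-valued MKNF models are exactly the pairs $(\mathrm{Mod}(P),\mathrm{Mod}(Q))$ with $(P,Q)$ stable.*

*Proof.* Take interpretation pairs $(M,N)$ and $(M',N')$, and let $P,Q,P',Q'$ be the intersections of $M,N,M',N'$. Evaluate $\mathbf K$ in $(M',N')$ and $\mathbf{not}$ in $(M,N)$. Then $\mathbf Ka$ is true iff $a\in P'$, and not false iff $a\in Q'$. Likewise, $\mathbf{not}\,a$ is true iff $a\notin Q$, and not false iff $a\notin P$. So the HKB holds iff

$(*)$ $M'\subseteq\mathrm{Mod}(\emptyset)$, $P'$ respects the instances enabled by $Q$, and $Q'$ respects those enabled by $P$.

We make two observations. First, under $(*)$ the sets $P'$ and $Q'$ are closed, so $M'\subseteq\mathrm{Mod}(\Gamma(Q))$ and $N'\subseteq\mathrm{Mod}(\Gamma(P))$. Second, if $\Gamma(P)$ is consistent, then $(\mathrm{Mod}(\Gamma(Q)),\mathrm{Mod}(\Gamma(P)))$ is an interpretation pair satisfying $(*)$, and its components are equal if $M=N$.

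Suppose $(M,N)$ is a model. By the first observation, it is contained in the pair of the second, so $\Gamma(P)$ is consistent. By maximality the two pairs are equal. Taking intersections gives $P=\Gamma(Q)$ and $Q=\Gamma(P)$.

Conversely, let $(P,Q)$ be stable and $(M,N)=(\mathrm{Mod}(P),\mathrm{Mod}(Q))$. The second observation shows that the HKB holds in $(M,N)$, and the first gives maximality. ∎

From now on we identify models with stable partitions. Atoms in $P$ are true, atoms outside $Q$ are false, and the others are undefined. The well-founded model is the stable partition with least $P$, if there is one.

### 3.2 Iterated fixpoint semantics

The operators of [1] use first order entailment, which can be weaker than $\mathrm{Cn}$.

**Example 3 (Strains).** Let $\mathcal O=\{\mathit{mutated}\equiv\exists \mathit{mutation}.\mathit{viable}\}$, and let $\mathcal P$ be
$$\begin{aligned}
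&\mathit{strain}(0).\qquad \mathit{strain}(s(X))\leftarrow \mathit{strain}(X).\qquad \mathit{mutated}(0).\\
&\mathit{mutation}(s(0),Y)\leftarrow \mathit{strain}(Y).\\
&\mathit{safe}(X)\leftarrow \mathit{strain}(X),\ \mathit{not}\ \mathit{mutated}(X).
\end{aligned}$$
Since $0$ is mutated, something is viable. Over the Herbrand universe it must be a strain, so $\mathit{mutated}(s(0))$ is true and $\mathit{safe}(s(0))$ is false. First order entailment allows an anonymous viable element, so the operators of [1] make $\mathit{safe}(s(0))$ true. Under standard names, the same discrepancy appears when the rule for $\mathit{mutation}$ is replaced by the unsafe fact $\mathit{mutation}(s(0),Y)$.

We therefore use the operators of [1] with $\mathrm{Cn}$ as entailment, on all of $\mathrm{At}$.

**Definition 4.** Let $\mathcal I=\langle T,F\rangle$ be a pair of subsets of $\mathrm{At}$.

* $\mathrm{OpTrue}_{\mathcal I}(X)$ consists of $\mathrm{Cn}(T\cup X)$ and the heads of the instances with $A^+\subseteq T\cup X$ and $A^-\subseteq F$.
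* $\mathrm{OpFalse}_{\mathcal I}(Y)$ consists of the atoms $a\notin\mathrm{Cn}(\mathrm{At}\setminus(F\cup Y))$ such that either $T\cup\{a\}$ is inconsistent, or every instance with head $a$ has $A^+\cap(F\cup Y)\ne\emptyset$ or $A^-\cap T\neq\emptyset$.

Let $\mathrm{IFP}(\mathcal I)=\langle\mathrm{lfp}\,\mathrm{OpTrue}_{\mathcal I},\mathrm{gfp}\,\mathrm{OpFalse}_{\mathcal I}\rangle$. All three operators are monotonic, with pairs ordered by componentwise inclusion. The *iterated fixpoint* is $\langle T^*,F^*\rangle=\mathrm{lfp}\,\mathrm{IFP}$. In analogy with [11], the HKB is *coherent* if $(T^*,\mathrm{At}\setminus F^*)$ is stable.

**Proposition 5.**

1. *Every stable partition $(P,Q)$ satisfies $T^*\subseteq P$ and $F^*\cap Q=\emptyset$. Hence the iterated fixpoint of a coherent HKB is its well-founded model.*
2. *If $\mathrm{At}$ is consistent, the HKB is coherent and $T^*=\mathrm{lfp}\,\Gamma^2$.*

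*Proof.* 1. Let $\mathcal I=\langle P,\mathrm{At}\setminus Q\rangle$. It suffices to show $\mathrm{IFP}(\mathcal I)\le\mathcal I$. For the first component, $P=\Gamma(Q)$ gives $\mathrm{OpTrue}_{\mathcal I}(P)\subseteq P$.

For the second, let $Y=\mathrm{gfp}\,\mathrm{OpFalse}_{\mathcal I}$ and $X=Q\setminus Y$. The set $\mathrm{Cn}(X)$ is contained in $Q$ and disjoint from $Y$, so $X$ is closed. Take an instance enabled by $P$ with $A^+\subseteq X$. Its head $h$ is in $Q$, so $P\cup\{h\}$ is consistent, and therefore $h\notin Y$. Thus $Q=\Gamma(P)\subseteq X$, that is, $Y\cap Q=\emptyset$.

2. Let $P=\mathrm{lfp}\,\Gamma^2$ and $Q=\Gamma(P)$. Since $Q$ is also a fixpoint of $\Gamma^2$, we have $P\subseteq Q$. Every set is consistent, so $(P,Q)$ is stable.

The set $T^*$ is closed and respects the instances with $A^-\subseteq F^*$, so $\Gamma(\mathrm{At}\setminus F^*)\subseteq T^*$. The set $Y=\mathrm{At}\setminus\Gamma(T^*)$ satisfies $Y\subseteq\mathrm{OpFalse}_{\langle T^*,F^*\rangle}(Y)$, so $\mathrm{At}\setminus F^*\subseteq\Gamma(T^*)$. Together these give $\Gamma^2(T^*)\subseteq T^*$. Hence $P\subseteq T^*$ and $\mathrm{At}\setminus F^*\subseteq Q$. Part 1 gives the reverse inclusions. ∎

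### 3.3 An $\omega$-rule

Our lower bounds use the constant $0$, the function symbol $s$, the probabilistic fact $\frac12::\mathit{coin}(X)$, and one of the ontologies
$$\mathcal O_1=\{C\equiv\exists R.B\},\qquad \mathcal O_2=\{C\equiv\exists R.B,\ D\sqsubseteq\bot\}.$$
We identify $n$ with the numeral $s^n(0)$, so that $w(n)=1$ iff $\mathit{coin}(n)$ is selected. Finite sequences are coded by the numbers $\ge2$.

Every recursive relation on numerals is defined by definite rules over $0$ and $s$ [12]. We therefore write *rule schemas*, in which $m,n$ range over numerals and Greek letters over codes. Expressions such as $\sigma n$ or $|\sigma|$, and recursive side conditions, stand for calls to such auxiliary definitions. Every variable of a schema or of an auxiliary rule is guarded by a body atom $\mathit{nat}(\cdot)$, so all these rules are DL-safe.

The *base program* consists of the auxiliary definitions and
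$$\begin{aligned}
&\mathit{nat}(0).\qquad \mathit{nat}(s(X))\leftarrow \mathit{nat}(X).\qquad C(0).\qquad \mathit{pre}(\varepsilon).\\
&\mathit{pre}(\rho1)\leftarrow \mathit{pre}(\rho),\ \mathit{coin}(|\rho|).\qquad \mathit{pre}(\rho0)\leftarrow \mathit{pre}(\rho),\ \mathit{not}\ \mathit{coin}(|\rho|).\\
&R(X,Y)\leftarrow \mathit{nat}(X),\ \mathit{not}\ \mathit{nat}(Y). \qquad\qquad(\dagger)
\end{aligned}$$
Rule $(\dagger)$ is the only unsafe rule. Over the Herbrand universe every term is a numeral, and we omit it.

The *base predicates* are $\mathit{nat}$, $\mathit{coin}$, $\mathit{pre}$ and the auxiliary ones. Given $w$, a set of atoms is *regular* if it gives them their intended extensions. In particular, $\mathit{pre}$ must hold exactly of the prefixes of $w$.

**Lemma 6.** *Extend the base program by schemas whose heads use neither $B$ nor a base predicate, and fix a world. For regular $S$, let $\Gamma^\circ(S)$ be the least set that respects the instances enabled by $S$ and the rule*
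$$(\omega)\qquad\text{from }R(m,n)\text{ for all numerals }n,\text{ infer }C(m).$$
*Then $\Gamma^\circ(S)$ is regular. If the ontology is $\mathcal O_2$ and $\Gamma^\circ(S)$ contains a $D$-atom, then $\Gamma(S)$ is inconsistent. In the remaining cases, with ontology $\mathcal O_1$ or $\mathcal O_2$, $\Gamma(S)$ is consistent and equals $\Gamma^\circ(S)$. Both components of every stable partition are regular.*

*Proof.* For arbitrary $S$, let $X$ be the least set that respects the instances enabled by $S$ and contains $C(d)$ whenever it contains $R(d,e)$ for all $e\in\Delta$. Every model of $\mathcal O_1$ and $C(0)$ has an element in $B$, so this inference is sound and $X\subseteq\Gamma(S)$. Under $\mathcal O_2$, a $D$-atom in $X$ therefore makes $\Gamma(S)$ inconsistent.

In the remaining cases, for $e\in\Delta$ put
$$I_e=X\cup\{B(e)\}\cup\{C(d):R(d,e)\in X\}\cup\{R(d,e):C(d)\in X\}.$$
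As $X$ has no $B$-atom, $e$ is the only element of $B$ in $I_e$. Also $C(d)\in I_e$ iff $R(d,e)\in I_e$. So $I_e\in\mathrm{Mod}(X)$.

An atom $B(e)$ or $R(d,e)$ outside $X$ is missing from $I_{e'}$ for every $e'\neq e$. An atom $C(d)\notin X$ is missing from $I_e$ for any $e$ with $R(d,e)\notin X$, and such an $e$ exists. Hence $\bigcap_eI_e=X$. So $X$ is closed and consistent, and $X=\Gamma(S)$.

In $X$, the base predicates other than $\mathit{pre}$ always have their intended extensions, because their rules are definite. So does $\mathit{pre}$ when $S$ has the intended $\mathit{coin}$-atoms. This proves both claims of regularity. Finally, for regular $S$, rule $(\dagger)$ supplies $R(m,e)$ exactly for numerals $m$ and non-numerals $e$, so $X=\Gamma^\circ(S)$. ∎

## 4 Properties

In this section, we prove the characterizations of events stated in the introduction. We start with a general upper bound.

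**Proposition 7.** *Every event is $\Pi^1_2$. The set of worlds in which $q$ is true in some model is $\Sigma^1_2$.*

*Proof.* The relation $I\models\pi(\mathcal O)$ is arithmetical. Hence "$X$ is consistent", "$a\notin\mathrm{Cn}(X)$" and "$X$ is closed" are $\Sigma^1_1$. An atom is in $\Gamma(S)$ iff it is in every closed set respecting the enabled instances, which is $\Pi^1_1$ in $w$ and $S$. So stability of $(P,Q)$ is the conjunction of a $\Sigma^1_1$ and a $\Pi^1_1$ condition. Quantifying over $(P,Q)$ gives both claims. ∎

### 4.1 DL-safe HKBs

**Proposition 8.** *Suppose that all rules are DL-safe and standard names are used, or that $\pi(\mathcal O)$ is a universal sentence. Then $\Gamma$ is unchanged when $\mathrm{Cn}$ is replaced by first order entailment, and every event is $\Pi^1_1$.*

*Proof.* Let $\mathrm{Cn}^1(S)$ be the set of atoms that follow from $\pi(\mathcal O)\cup S$ in first order logic. Define $X$ like $\Gamma(S)$, using $\mathrm{Cn}^1$. Since $\mathrm{Cn}^1\subseteq\mathrm{Cn}$, we have $X\subseteq\Gamma(S)$.

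Call a first order model *named* if every element is the value of a term of $\Delta$. The atoms true in a named model of $\pi(\mathcal O)\cup X$ form a member of $\mathrm{Mod}(X)$. We claim that, for every countable model of $\pi(\mathcal O)\cup X$ and every atom $a$, some named model agrees with it on $a$. The claim implies that $X$ is closed, so that $X=\Gamma(S)$, and that $X$ is consistent iff $\pi(\mathcal O)\cup X$ is satisfiable.

If $\pi(\mathcal O)$ is universal, take the substructure formed by the values of the terms. In the DL-safe case, let $X_0$ be the parameter-free part of $X$. If every model of $\pi(\mathcal O)\cup X_0$ consists of values of terms of $H$, the claim is immediate.

Otherwise, some model has an element $e$ that is not such a value. Modify that model as follows: parameters denote $e$, functions return $e$ whenever an argument is $e$, and non-DL predicates hold only where $X_0$ requires. The result still satisfies $\pi(\mathcal O)\cup X_0$. Thus $\mathrm{Cn}^1(X_0)$ contains no non-DL-atom with a parameter.

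By DL-safety, every enabled instance with $A^+\subseteq\mathrm{Cn}^1(X_0)$ is then parameter-free, so its head is in $X_0$. It follows that $X=\mathrm{Cn}^1(X_0)$. In any countable model of $\pi(\mathcal O)\cup X$ we can therefore reinterpret the parameters not occurring in $a$ so that they name all elements. This proves the claim.

By compactness and completeness, $\Gamma(S)$ and its consistency are arithmetical in $w$ and $S$. So stability is arithmetical, and events are $\Pi^1_1$. ∎

### 4.2 Coherent HKBs

We need a classical lemma. Its first part is due to Solovay (see [16, Section 7C]), and its second belongs to the theory of R-sets [5]. We include the short proof.

**Lemma 9.** *Let $\Psi_w$ be monotonic operators on subsets of $\omega$ such that "$n\in\Psi_w(X)$" is $\Sigma^1_1$. Then each set $\{w:n\in\mathrm{lfp}\,\Psi_w\}$ is $\Game\Sigma^0_2$ and universally measurable.*

*Proof.* Let $X_\xi(w)=\bigcup_{\eta<\xi}\Psi_w(X_\eta(w))$. By (F1), $n\in\Psi_w(X)$ iff a tree $U_n(w,X)$ has an infinite branch.

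To defend $n$, player I lists the characteristic function of a set $X$ and such a branch, one value of each per move. Player II either passes or challenges a number already put into $X$, which I must then defend from scratch. Player I wins if she never leaves the tree and there are finitely many challenges. This condition is $\Sigma^0_2$.

If $n\in\Psi_w(X_\xi(w))$, player I lists $X_\xi(w)$. Each challenge lowers $\xi$, so she wins. If $n\notin\mathrm{lfp}\,\Psi_w$, player II challenges the first listed member of $X$ outside $\mathrm{lfp}\,\Psi_w$. By monotonicity, one appears unless I leaves the tree. So II wins.

Universally measurable maps are closed under composition and under limits of sequences. By (F1) and induction, $w\mapsto X_\xi(w)$ is universally measurable for every countable $\xi$. Fix a Borel probability measure. For each $n$, the measure of $\{w:n\in X_\xi(w)\}$ is nondecreasing in $\xi<\omega_1$, hence eventually constant. So for some countable $\xi$ we have $X_\xi(w)=X_{\xi+1}(w)=\mathrm{lfp}\,\Psi_w$ almost everywhere. ∎

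**Theorem 10.** *The events of PHKBs all of whose worlds are coherent are exactly the $\Game\Sigma^0_2$ sets, and they are universally measurable. All of them are obtained with the ontology $\mathcal O_1$ and no unsafe rule other than $(\dagger)$.*

*Proof.* *Upper bound.* We express the iterated fixpoint by an operator as in Lemma 9.

For a ground literal $\ell$, let $\mathcal T_\ell$ be a tree, recursive uniformly in $\ell$, whose infinite branches list the interpretations satisfying $\pi(\mathcal O)\wedge\ell$ together with Skolem functions for them. Let $Z(T)$ be the least set of nodes of these trees that contains a node whenever the node has declared an atom of $T$ false, or all its children are in the set. The root of $\mathcal T_\ell$ is in $Z(T)$ iff no member of $\mathrm{Mod}(T)$ satisfies $\ell$. So the root of $\mathcal T_{\neg a}$ tests $a\in\mathrm{Cn}(T)$, and the root of $\mathcal T_a$ tests the inconsistency of $T\cup\{a\}$.

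Define $\Psi_w(T,F,Z)=(T',F',Z')$ as follows.

* $Z'$ contains the nodes that have declared an atom of $T$ false or have all their children in $Z$.
* $T'$ contains the heads of the instances with $A^+\subseteq T$ and $A^-\subseteq F$, and the atoms $a$ such that the root of $\mathcal T_{\neg a}$ is in $Z$.
* $F'$ is the union of all $Y$ with $Y\subseteq\mathrm{OpFalse}_{\langle T,F\rangle}(Y)$, where "$T\cup\{a\}$ is inconsistent" is replaced by "the root of $\mathcal T_a$ is in $Z$".

This operator is monotonic. It is $\Sigma^1_1$, because its only non-arithmetical ingredients are $\exists Y$ and $a\notin\mathrm{Cn}(\mathrm{At}\setminus(F\cup Y))$.

The triple $(T^*,F^*,Z(T^*))$ is a prefixpoint of $\Psi_w$. Conversely, any prefixpoint $(T,F,Z)$ has $Z\supseteq Z(T)$, and hence $\mathrm{IFP}\langle T,F\rangle\le\langle T,F\rangle$. So the first two components of $\mathrm{lfp}\,\Psi_w$ are $T^*$ and $F^*$. Proposition 5 and Lemma 9 give the upper bound and measurability.

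*Lower bound.* Fix a game as in Section 2.3 and a world $w$. We use the fixpoint analysis of such games [4, 23]. Let $\mathrm{Pre}(X)$ contain the positions of even length with some successor in $X$, and those of odd length with all successors in $X$. Let $\Phi(X)$ be the greatest set $Y$ whose bad positions lie in $\mathrm{Pre}(X)$ and whose good positions lie in $\mathrm{Pre}(Y)$.

Player I wins exactly from $X^*=\mathrm{lfp}\,\Phi$. Inside $X^*$, she can ensure that the stage of the current position in the iteration of $\Phi$ never increases, and drops after each bad position. The complement of $X^*=\Phi(X^*)$ is the least fixpoint dual to the definition of $\Phi(X^*)$. There, player II can lower the stage after each good position and stay outside $X^*$ after each bad one. This forces infinitely many bad positions.

Add the following schemas to the base program. The tests "$\sigma$ good" and "$\sigma$ bad" are recursive conditions on $\sigma$ and on the $\rho$ with $\mathit{pre}(\rho)$ and $|\rho|=|\sigma|$.
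$$\begin{aligned}
&R(\sigma,n)\leftarrow\sigma\text{ good},\ \mathit{lose}(\sigma n). &&\mathit{lose}(\sigma)\leftarrow|\sigma|\text{ odd},\ R(\sigma,n).\\
&R(\sigma,n)\leftarrow\sigma\text{ bad},\ \mathit{not}\ \mathit{win}(\sigma n). &&\mathit{lose}(\sigma)\leftarrow|\sigma|\text{ even},\ C(\sigma).\\
&\mathit{win}(\sigma)\leftarrow\mathit{not}\ \mathit{lose}(\sigma).
\end{aligned}$$
Let $S$ be regular, and let $X$ be the set of positions of which $\mathit{win}$ holds in $S$. By Lemma 6, the extension of $\mathit{lose}$ in $\Gamma(S)$ is the complement of $\Phi(X)$. So the extension of $\mathit{win}$ in $\Gamma^2(S)$ is $\Phi(X)$.

The set $\mathrm{At}$ satisfies $\mathcal O_1$. By Proposition 5, every world is coherent and $T^*=\mathrm{lfp}\,\Gamma^2$. Since $T^*$ is regular, its extension of $\mathit{win}$ is a fixpoint of $\Phi$, and so contains $X^*$. The largest regular set $S$ whose $\mathit{win}$ positions are $X^*$ satisfies $\Gamma^2(S)\subseteq S$, so $T^*\subseteq S$. Thus $\mathit{win}(\varepsilon)\in T^*$ iff player I wins. ∎

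The least fixpoint of a monotonic arithmetical operator is $\Pi^1_1$. By Theorem 10, no such operator computes the well-founded models of all coherent HKBs. The discrepancy in Example 3 therefore cannot be repaired by any operator of that kind.

### 4.3 HKBs with a well-founded model

Call a PHKB *elementary* if its ontology is $\mathcal O_2$, its terms use only $0$ and $s$, and it has no unsafe rule other than $(\dagger)$. Over the Herbrand universe, $(\dagger)$ is omitted, so elementary PHKBs are DL-safe.

Fix a $\Pi^1_1$ relation on $2^\omega\times2^\omega$, given as in (F1) by a recursive set $U$ of triples. We call $y$ a *witness* for $w$ if $U(w,y)$ is well-founded. The following *checker* tests a candidate $y$ described by predicates $y_0$ and $y_1$. Here $i\in\{0,1\}$.
$$\begin{aligned}
&D(0)\leftarrow y_0(n),\ y_1(n).\qquad\qquad R(1,n)\leftarrow y_i(n).\\
&\mathit{ypre}(\varepsilon).\qquad\qquad \mathit{ypre}(\tau i)\leftarrow \mathit{ypre}(\tau),\ y_i(|\tau|).\\
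&C(\sigma)\leftarrow \mathit{pre}(\rho),\ \mathit{ypre}(\tau),\ |\rho|=|\tau|=|\sigma|,\ (\rho,\tau,\sigma)\notin U.\\
&R(\sigma,n)\leftarrow C(\sigma n).\qquad\qquad \mathit{ok}\leftarrow C(1),\ C(\varepsilon).
\end{aligned}$$
For a pair $Y=(Y_0,Y_1)$ of sets of numbers, let $J(Y)$ be the regular set generated from the atoms $y_i(n)$, $n\in Y_i$, by the base program, the checker and $(\omega)$. We identify $y\in2^\omega$ with the pair $(y^{-1}(0),y^{-1}(1))$, and write $\emptyset$ for $(\emptyset,\emptyset)$.

**Lemma 11.** *$J(Y)$ has no $D$-atom iff $Y_0\cap Y_1=\emptyset$. In that case, $\mathit{ok}\in J(Y)$ iff $Y$ is a witness for $w$.*

*Proof.* The first claim is immediate. Since $1$ is not the code of a sequence, $C(1)$ is derived iff $Y_0\cup Y_1=\omega$. Suppose then that $Y$ is a sequence $y$, so that $\mathit{ypre}$ holds exactly of its prefixes. The set $\{\sigma:C(\sigma)\in J(Y)\}$ is the least one that contains all sequences outside $U(w,y)$, and contains $\sigma$ whenever it contains every $\sigma n$. It contains $\varepsilon$ iff $U(w,y)$ is well-founded. ∎

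Guessing $y$ in the usual way does not give a well-founded model in every world: different guesses are incomparable, and there may be no witness. Instead, we store the guess in the *undefined* atoms. A witness then gives a model that is less informative than a default model, and (F2) makes that witness unique.

**Theorem 12.** *The events of PHKBs all of whose worlds have a well-founded model are exactly the $\Pi^1_2$ sets. All of them are obtained with elementary PHKBs.*

*Proof.* The upper bound is Proposition 7. Let $E$ be $\Pi^1_2$. By (F1) and (F2), choose $U$ so that $w$ has no witness if $w\in E$, and exactly one otherwise. Add to the base program and the checker
$$\begin{aligned}
&u\leftarrow\mathit{not}\ u. && q\leftarrow\mathit{not}\ \mathit{ok}.\\
&y_i(n)\leftarrow u,\ \mathit{not}\ q,\ \mathit{not}\ \mathit{off}_i(n). && \mathit{off}_i(n)\leftarrow\mathit{not}\ y_i(n).
\end{aligned}$$
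We determine the stable partitions $(P,Q)$ of $\mathcal K_w$, using Lemma 6.

The first rule gives $u\in P$ iff $u\notin Q$. As $P\subseteq Q$, the atom $u$ is undefined. So $P$ contains no $y_i$-atom, and $\mathit{ok}\notin P$. Consequently $Q$ contains $q$ and all atoms $\mathit{off}_i(n)$.

Let $Y_i=\{n:y_i(n)\in Q\}$. These sets are disjoint because $Q$ is consistent. If one of them is nonempty, the rule for $y_i$ requires $q\notin P$. Then $\mathit{ok}\in Q$, and $Y$ is a witness by Lemma 11. Thus $Y$ is either $\emptyset$ or a witness, and $(P,Q)$ equals
$$\begin{aligned}
P_Y&=J(\emptyset)\cup\{\mathit{off}_i(n):n\notin Y_i\}\cup\{q:Y=\emptyset\},\\
Q_Y&=J(Y)\cup\{\mathit{off}_i(n):i\in\{0,1\},\ n\in\omega\}\cup\{u,q\}.
\end{aligned}$$

Conversely, let $Y$ be $\emptyset$ or a witness. Then $P_Y\subseteq Q_Y$, and $Q_Y$ has no $D$-atom.

* The instances enabled by $Q_Y$ derive neither $u$ nor any $y_i$-atom. They derive $\mathit{off}_i(n)$ iff $n\notin Y_i$. They derive $q$ iff $\mathit{ok}\notin J(Y)$, that is, iff $Y=\emptyset$. So $\Gamma(Q_Y)=P_Y$.
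* The instances enabled by $P_Y$ derive $u$, $q$ and all atoms $\mathit{off}_i(n)$. They derive $y_i(n)$ iff $n\in Y_i$. So $\Gamma(P_Y)=Q_Y$.

Hence $(P_Y,Q_Y)$ is stable.

If $w\in E$, the only model is $(P_\emptyset,Q_\emptyset)$, and $q$ is true in it. If $w\notin E$, there is exactly one further model $(P_y,Q_y)$. Since $P_y\subseteq P_\emptyset$, it is the well-founded model, and $q$ is undefined in it. So $[\![q]\!]=E$. ∎

The distribution semantics is often restricted to programs whose well-founded models are total. This case also has an exact answer.

**Theorem 13.** *For all $\Sigma^1_2$ sets $E_0,E_1$ there are an elementary PHKB and a query $q$ such that every $w\in E_0\cup E_1$ has a total well-founded model, in which $q$ is true only if $w\in E_1$ and false only if $w\in E_0$. The events of PHKBs all of whose worlds have a total well-founded model are exactly the $\Delta^1_2$ sets.*

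*Proof.* Write $E_i=\{w:\exists z\in2^\omega\,\varphi_i(w,z)\}$ with $\varphi_i$ in $\Pi^1_1$. Apply (F2) to the relation $\varphi_{y(0)}(w,y(1)y(2)\cdots)$. Every $w\in E_0\cup E_1$ then has exactly one witness $y$, and $w\in E_{y(0)}$. Add to the base program and the checker
$$y_0(n)\leftarrow\mathit{not}\ y_1(n).\qquad y_1(n)\leftarrow\mathit{not}\ y_0(n).\qquad D(0)\leftarrow\mathit{not}\ \mathit{ok}.\qquad q\leftarrow y_1(0).$$

Let $(P,Q)$ be stable. Since $Q$ is consistent, for each $n$ some $y_i(n)$ is outside $Q$, and then $y_{1-i}(n)\in P$. So $P$ and $Q$ describe the same sequence $y$. As $D(0)\notin Q$, we have $\mathit{ok}\in P$, so $y$ is a witness and
$$P=Q=J(y)\cup\{q:y(0)=1\}.$$
Conversely, for a witness $y$ this set is a consistent fixpoint of $\Gamma$, by Lemmas 6 and 11. This proves the first statement. Taking $E_0$ and $E_1$ complementary gives every $\Delta^1_2$ set.

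For the upper bound, a total well-founded model is the only model. Truth in every model and truth in some model then coincide, and Proposition 7 applies. ∎

## 5 Probabilities of queries

In this section, we determine when the distribution semantics is well defined. Proposition 8, (F1) and Theorem 10 give the positive part.

**Corollary 14.** *Every query to a PHKB has a probability if its rules are DL-safe and standard names are used, or if its ontology is a universal sentence, or if all its worlds are coherent.*

### 5.1 Independence

**Theorem 15.** *The following statements are equivalent in ZFC.*

1. *Every $\mathbf\Sigma^1_2$ subset of $2^\omega$ is Lebesgue measurable.*
2. *Every query to every PHKB has a probability.*
3. *Every query to every elementary PHKB all of whose worlds have a well-founded model has a probability.*

*Likewise, every $\mathbf\Delta^1_2$ subset of $2^\omega$ is Lebesgue measurable iff every query has a probability in every PHKB almost all of whose worlds have a total well-founded model. Here too, elementary PHKBs suffice.*

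*Proof.* The measure $\mu$ has no atoms, so a Borel isomorphism carries it to Lebesgue measure [8, Theorem 17.41]. Borel isomorphisms preserve the boldface classes. With Proposition 7, this shows that 1 implies 2. Clearly 2 implies 3.

Assume 3, and let $E=\{x:(x,r)\in E'\}$, where $E'$ is $\Sigma^1_2$ and $r\in2^\omega$. We encode the parameter in a probability, using the injective map
$$p(r)=\sum_n(1+r(n))\,4^{-n-1}\in[\tfrac13,\tfrac23].$$
Replace the probabilistic fact by $\frac12::c_1(X)$ and $p(r)::c_2(X)$. Definite DL-safe rules copy these to the even and the odd positions of $\mathit{coin}$, and $c_1,c_2$ count as base predicates. The constructions of Section 4.3 are unaffected, and a world is now a pair $(x,z)$.

Let $\hat E$ contain $(x,z)$ iff there is an $r'$ such that the frequency of ones in $z$ converges to $p(r')$ and $(x,r')\in E'$. This set is $\Sigma^1_2$. By the strong law of large numbers, it differs from $E\times2^\omega$ by a null set. By Theorem 12 and statement 3, its complement is measurable. So $E\times2^\omega$ is measurable, and so is $E$ by Fubini's theorem. This proves 1.

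For the last claim, suppose that all $\mathbf\Delta^1_2$ sets are measurable. Take a Borel set of measure 1 whose worlds have total well-founded models. Its intersection with $[\![q]\!]$ is $\mathbf\Delta^1_2$ by Proposition 7, so $q$ has a probability.

Conversely, let $E_0,E_1$ be complementary sets that are $\Sigma^1_2$ in a common parameter $r$. Apply Theorem 13 to $\hat E_0$ and $\hat E_1$. Almost every world lies in exactly one of them. So almost every world has a total well-founded model, and $[\![q]\!]$ differs from $E_1\times2^\omega$ by a null set. If $q$ has a probability, $E_1$ is measurable. ∎

By (F4) and (F5), all these statements are independent of ZFC. The failure does not depend on unusual real probabilities. If $V=L$, then (F4) and Theorem 13 give an elementary PHKB with one fair probabilistic fact, a total well-founded model in *every* world, and a query without a probability.

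The value of a probability can be independent as well.

**Theorem 16.** *There are an elementary PHKB, with $\frac12::\mathit{coin}(X)$ as its only probabilistic fact, and a query $q$ with the following properties. ZFC proves that every world has a well-founded model. If ZFC is consistent, it is consistent with each of these statements:*

1. *$q$ has probability $0$;*
2. *$q$ has probability $1$;*
3. *$[\![q]\!]$ has inner measure $0$ and outer measure $1$.*

*Proof.* By (F4), $2^\omega\setminus L$ is defined by a $\Pi^1_2$ formula. Apply the construction of Theorem 12 to that formula. The result is a fixed finite PHKB. The proof of Theorem 12 shows, within ZFC, that all its worlds have well-founded models and that $[\![q]\!]=2^\omega\setminus L$.

In $L$, the event is empty. In the extension of $L$ by a Cohen real, it has measure 1 by (F6).

In the extension of $L$ by a random real $r$, the set $2^\omega\cap L$ has outer measure 1 by (F6), so the event has inner measure 0. Adding $r$ coordinatewise modulo 2 preserves the measure and maps $2^\omega\cap L$ into the event. So the event has outer measure 1. ∎

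By Shoenfield's absoluteness theorem [7], these three models of set theory give the same answer to $q$ in every world that they share. They differ in which worlds exist.

### 5.2 Other ontologies

The results do not depend on the particular axioms of $\mathcal O_2$.

**Proposition 17.** *Theorems 12, 13, 15 and 16 remain true if elementary PHKBs are replaced by either of the following classes.*

1. *PHKBs with a fixed OWL 2 QL ontology and at most one unsafe rule.*
2. *DL-safe PHKBs, also under standard names, with a fixed ontology that uses one functional role and its reflexive transitive closure (and so is not first order).*

*Proof.* The proofs of Propositions 2 and 7 only need satisfaction of the ontology to be an arithmetical property of interpretations. This remains true with transitive closure. So it suffices to obtain Lemma 6, up to additional atoms that are determined by the others. In both cases we keep $D\sqsubseteq\bot$ and remove $\mathcal O_1$ and $(\dagger)$.

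1. Use the axioms $\mathit{Num}\sqsubseteq\exists\mathit{pick}$ and $\mathit{pick}\sqsubseteq\neg\mathit{ban}$, and the rules
$$\begin{aligned}
&\mathit{Num}(m).&&\mathit{ban}(X,Y)\leftarrow\mathit{nat}(X),\ \mathit{not}\ \mathit{nat}(Y).\\
&\mathit{ban}(m,s(n))\leftarrow R(m,n).&& C(m)\leftarrow\mathit{pick}(m,0).
\end{aligned}$$
The atom $\mathit{ban}(m,0)$ is never derived. A model is obtained by picking, for each $m$, any element that is not banned. So the ontology entails $\mathit{pick}(m,0)$ exactly when all other elements are banned, and entails no other new atom. This is rule $(\omega)$.

2. Use the axioms $0:\exists\mathit{next}^*.B$ and $\exists R.B\sqsubseteq C$, the functionality of $\mathit{next}$, and the rule $\mathit{next}(X,s(X))\leftarrow\mathit{nat}(X)$. Every element reachable from $0$ is equal to a numeral, so some numeral is in $B$ and $(\omega)$ is sound. Now let $X$ be generated by the rules, $(\omega)$ and the reflexivity of equality, with no $D$-atom. For each numeral $n$, the set $X\cup\{B(n)\}\cup\{C(m):R(m,n)\in X\}$ is a model. The intersection of these models is $X$, so $X$ is closed and consistent. ∎

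In contrast, ontologies that translate into universal sentences, such as those of OWL 2 RL without datatypes, are covered by Corollary 14.

We now show that every first order ontology $\mathcal O$ without equality falls on one of two sides. Consider DL-atoms over the universe $\omega$, with the constants of $\mathcal O$ read as $0,\dots,k-1$. As $\mathcal O$ is function-free, this differs from any $\Delta$ only by a renaming. For a set $\Lambda$ of ground definite clauses over these atoms, let $\mathrm{Cl}(\Lambda)$ be the least closed set of DL-atoms respecting $\Lambda$. Put
$$G_{\mathcal O}=\{(\Lambda,X):X=\mathrm{Cl}(\Lambda)\text{ and }X\text{ is consistent}\}.$$

**Theorem 18.** *Let $\mathcal O$ be an ontology without equality. Consider all PHKBs with ontology $\mathcal O$, with any number of unsafe rules and with or without well-founded models.*

1. *If $G_{\mathcal O}$ is analytic, or the set of all DL-atoms is consistent, then every query has a probability.*
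2. *Otherwise, every $\Pi^1_2$ condition on the atoms $\mathit{coin}(n)$ defines an event, and all queries have a probability iff all $\mathbf\Sigma^1_2$ sets are Lebesgue measurable.*

*Proof.* 1. If the set of all DL-atoms is consistent, so is $\mathrm{At}$, and Proposition 5 and Theorem 10 apply.

Suppose that $G_{\mathcal O}$ is analytic. Given $w$ and $S$, read the instances enabled by $S$ as definite clauses $h\leftarrow A^+$. Let $\Lambda(w,S)$ be the set of definite clauses over DL-atoms that follow from them. This is a Borel function of $(w,S)$.

Without equality, non-DL-atoms affect neither consistency nor the entailment of other atoms. So $X$ is consistent and equal to $\Gamma(S)$ iff its DL-part $X'$ satisfies $(\Lambda(w,S),X')\in G_{\mathcal O}$ and $X$ is generated from $X'$ by the enabled instances. This condition is analytic. Hence stability is analytic, and events have analytic complements. They are measurable by (F1).

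2. Write $G_{\mathcal O}=G_1\cap G_2$. Here $G_1$ says that $X$ is closed, consistent and respects $\Lambda$, and $G_2$ says that $X$ is contained in every closed set respecting $\Lambda$. As in Proposition 7, $G_1$ is $\Sigma^1_1$ and $G_2$ is $\Pi^1_1$. Let $U'(\Lambda,X)$ be the trees given by (F1) for $G_2$.

The ranks of these trees on $G_{\mathcal O}$ are unbounded in $\omega_1$. Otherwise, by (F3), $G_{\mathcal O}$ would be the intersection of $G_1$ with a Borel set, and hence analytic.

Let $E$ be $\Pi^1_2$, with $w\notin E$ iff some $U(w,y)$ is well-founded. By (F3), $w\notin E$ iff

$(**)$ there are $y$, a pair $(\Lambda,X)\in G_{\mathcal O}$, and a map $f:U(w,y)\to U'(\Lambda,X)$ preserving strict extension.

We express $(**)$ with the rules for the base predicates and four further groups of rules.

* For each predicate $p$ of $\mathcal O$, take $p(\bar X)\leftarrow\mathit{fail}$. The set of all DL-atoms is inconsistent, so $\mathit{fail}$ is false in every model.
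* To *guess* an atom $g$, take $g\leftarrow\mathit{not}\,g'$, $\ g'\leftarrow\mathit{not}\,g$ and $\mathit{fail}\leftarrow g,g'$. As in Theorem 13, every model makes one of $g,g'$ true and the other false. Guess $q$, a relation $\mathit{num}$ between numerals and $\Delta$, and sets of numerals coding $y$, $\Lambda$ and $f$.
* Definite rules, all with $q'$ in the body, maintain a predicate $t$ on codes of DL-atoms over $\omega$. They close $t$ under the clauses of $\Lambda$. They also copy in both directions between $t(\ulcorner p(\bar n)\urcorner)$ and $p(\bar X)$ whenever $\mathit{num}(n_j,X_j)$ holds for all $j$.
* Derive $\mathit{fail}$ from $q'$ unless $\mathit{num}$ is a bijection taking $0,\dots,k-1$ to the constants of $\mathcal O$, and $f$ is a map $U(w,y)\to U'(\Lambda,t)$ preserving strict extension. Given the fact $\mathit{eq}(X,X)$, these are first order conditions on the earlier predicates. They are therefore defined by nonrecursive rules with negation.

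In a stable partition, $P$ and $Q$ agree on the base predicates, on $\mathit{fail}$ and on the guesses. They then agree on $t$ and the DL-atoms, which are generated from these without negation. By induction on the nonrecursive rules, they agree on everything else.

If $q$ is not true, then $q'$ is true and the checks succeed. So $t=\mathrm{Cl}(\Lambda)$ is consistent and $(**)$ holds. Conversely, take a solution of $(**)$ and a suitable bijection $\mathit{num}$, and make $q'$ true. These guesses generate a consistent fixpoint of $\Gamma$ that contains neither $\mathit{fail}$ nor $q$. Thus $q$ is true in all models iff $w\in E$.

The equivalence with $\mathbf\Sigma^1_2$ measurability now follows as in Theorem 15. Instances of the probabilistic facts at non-numerals are ignored by the rules, and by Fubini's theorem they do not affect measurability. ∎

## 6 Conclusions and future work

We determined the expressive power of MKNF Hybrid Knowledge Bases with function symbols when DL-safety is not required. Under standard names and for first order ontologies, DL-safety keeps events within $\Pi^1_1$. Coherence allows exactly the $\Game\Sigma^0_2$ sets. Either assumption yields a well-defined distribution semantics. The existence of well-founded models, even total ones, does not: with one unsafe rule, or with none over the Herbrand universe, the existence of query probabilities is independent of ZFC.

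Two questions remain about Theorem 18. We do not know whether its case distinction is decidable for a DL such as $\mathcal{ALC}$. We also do not know whether its second case can always be witnessed by PHKBs with well-founded models, as it is for $\mathcal O_2$.

## References

1. M. Alberti, R. Zese, F. Riguzzi, E. Lamma. An iterative fixpoint semantics for MKNF hybrid knowledge bases with function symbols. *ICLP 2022*, EPTCS 364, 65–78.
2. M. Alberti, E. Lamma, F. Riguzzi, R. Zese. A semantics for probabilistic hybrid knowledge bases with function symbols. *Artificial Intelligence*, 2025.
3. T. Bartoszyński, H. Judah. *Set Theory: On the Structure of the Real Line*. A K Peters, 1995.
4. J. Bradfield. Fixpoints, games and the difference hierarchy. *Theoretical Informatics and Applications* 37, 2003.
5. J. Burgess. Classical hierarchies from a modern standpoint, Part II: R-sets. *Fundamenta Mathematicae* 115, 1983.
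6. T. Gogacz, H. Michalewski, M. Mio, M. Skrzypczak. Measure properties of regular sets of trees. *Information and Computation* 256, 2017.
7. T. Jech. *Set Theory*, 3rd edition. Springer, 2003.
8. A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
9. M. Knorr, J. Alferes, P. Hitzler. Local closed world reasoning with description logics under the well-founded semantics. *Artificial Intelligence* 175, 2011.
10. H. Levesque, G. Lakemeyer. *The Logic of Knowledge Bases*. MIT Press, 2000.
11. F. Liu, J.-H. You. Three-valued semantics for hybrid MKNF knowledge bases revisited. *Artificial Intelligence* 252, 2017.
12. J. Lloyd. *Foundations of Logic Programming*, 2nd edition. Springer, 1987.
13. C. Lutz, İ. Seylan, F. Wolter. Ontology-based data access with closed predicates is inherently intractable (sometimes). *IJCAI 2013*.
14. D. Martin, R. Solovay. Internal Cohen extensions. *Annals of Mathematical Logic* 2, 1970.
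15. M. Mio. Probabilistic modal μ-calculus with independent product. *Logical Methods in Computer Science* 8(4), 2012.
16. Y. Moschovakis. *Descriptive Set Theory*, 2nd edition. AMS, 2009.
17. B. Motik, R. Rosati. Reconciling description logics and rules. *Journal of the ACM* 57(5), 2010.
18. A. Raveendran Nair Sheela, C. Rey, F. De Grancey. Hybrid MKNF with classical negation in the rule component. arXiv:2607.21202, 2026.
19. F. Riguzzi. The distribution semantics for normal programs with function symbols. *International Journal of Approximate Reasoning* 77, 2016.
20. T. Sato. A statistical learning method for logic programs with distribution semantics. *ICLP 1995*, 715–729.
21. J. Schlipf. Decidability and definability with circumscription. *Annals of Pure and Applied Logic* 35, 1987.
22. J. Schlipf. The expressive powers of the logic programming semantics. *Journal of Computer and System Sciences* 51, 1995.
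23. P. Wolfe. The strict determinateness of certain infinite games. *Pacific Journal of Mathematics* 5, 1955.
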